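# CONVEX PENALTIES AND THE OPTIMAL RATE OF PMLEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider density estimation by penalized maximum likelihood, with a non-random penalty that is convex in a power $q^a$, $0<a\le1$, of the unnormalized density. For each $0<m<1/2$ we prove that such penalties can attain the Hellinger rate $n^{-m/(2m+1)}$ on every model with bracketing entropy $O(u^{-1/m})$ if and only if $a=1/2$. In particular, there is a convex model on a countable set for which every penalty convex in the density loses a power of $n$. If the densities of a convex model are bounded above and away from zero, however, some penalty convex in the density attains the minimax risk, up to a constant depending only on the bounds.

**1. Introduction.** This paper asks when a convex penalty can give maximum likelihood the optimal rate of convergence. The answer depends on the power of the density in which the penalty is convex.

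Good and Gaskins [5] penalized the square root of the density, de Montricher, Tapia and Thompson [10] also treated the density itself, and Silverman [16] used its logarithm. Shen and He [14] bounded the Hellinger rate for a general penalty by a bracketing entropy integral. For entropy of order $u^{-1/m}$ they obtain $n^{-m/(2m+1)}$ if $m>1/2$ and $n^{-m/2}$ if $m<1/2$. They describe these rates as optimal, but the second is slower than the minimax rate $n^{-m/(2m+1)}$ (see Yang and Barron [19]).

Birgé and Massart [2] showed that maximum likelihood can indeed be suboptimal when $m<1/2$. The usual general remedies give up convexity. Wong and Shen [18] use finite sieves. Shrotriya and Neykov [15] attain the minimax rate on every convex class of densities bounded above and below by searching a tree of packings. In Gaussian regression, Chatterjee [4] and Prasadan and Neykov [12] exhibit convex sets on which least squares is suboptimal, and Celentano and Montanari [3] prove a gap between convex penalties and the Bayes risk in proportional asymptotics. These works do not decide whether a well-chosen convex penalty repairs maximum likelihood.

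We prove three results. For $m<1/2$, a penalty convex in the root density can always attain $n^{-m/(2m+1)}$ (Theorem 2.1). No other power in $(0,1]$ has this property (Theorem 3.1). For convex models bounded above and below, a penalty convex in the density is minimax up to a constant, with no entropy assumption (Theorem 2.2). The first result is a short consequence of a known maximal inequality, and the other two are the main contribution.

Let $Y_1,\dots,Y_n$ be independent with common density $p\in\mathscr P$ with respect to $\mu$. A *penalty* is a non-random function $J$, with values in $(-\infty,\infty]$, on the non-negative integrable functions. It may depend on $n$ and $\mathscr P$, so it includes the penalizing coefficient. The *penalized maximum likelihood estimate* (PMLE) $\hat q$ is any measurable exact maximizer of

$$\tilde L_n(q)=\sum_{i=1}^n\log q(Y_i)-n\int q\,d\mu-J(q).\tag{1.1}$$

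If there is no maximizer with finite value, we put $\hat q=0$. A penalty or a set is *$a$-convex* if it is convex in the variable $q^a$. For an $a$-convex penalty with $0<a\le1$, the criterion (1.1) is concave in $q^a$.

As in [16], the integral in (1.1) replaces the constraint $\int q\,d\mu=1$, which is not $a$-convex for $a<1$. For $a=1$ that constraint may be included in $J$. The loss is that of $\hat q$ itself, without renormalization.

Section 2 contains the upper bounds and Section 3 the counterexample. We do not treat penalties on $\log q$, and we make no claim about the cost of constructing the penalties.

**2. Convergence properties for convex PMLEs.** Let $\|\cdot\|$ be the norm of $L_2(\mu)$, let $h(p,q)=\|p^{1/2}-q^{1/2}\|$, and let KL denote the Kullback–Leibler divergence. Let $H(u,\mathscr P)$ be the logarithm of the least number of brackets of $L_2(\mu)$-width at most $u$ that cover $\{p^{1/2}:p\in\mathscr P\}$. The minimax risk is

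$$\mathcal R_n=\inf_{\tilde p}\sup_{p\in\mathscr P}\mathrm E_p\,h^2(\tilde p,p).$$

Positive constants $c,C$ may change from line to line.

ASSUMPTION 2.1. $H(u,\mathscr P)\le c_0u^{-1/m}$ for $0<u\le1$, where $0<m<1/2$.

THEOREM 2.1. *Under Assumption* 2.1, *for each $n$ there is a $\frac12$-convex penalty such that*

$$\sup_{p\in\mathscr P}\mathrm E_p\,h^2(\hat q,p)\le C(c_0,m)\,n^{-2m/(2m+1)}.$$

Proof. Put $\varepsilon=n^{-m/(2m+1)}$. Fix minimal bracketings of widths $1,\frac12,\frac14,\dots$, stopping at the first width not exceeding $\varepsilon$. For each root density $\theta$ choose a bracket containing it at every width, and let $U_\theta$ be the minimum of their upper ends. Then $U_\theta\ge\theta$, $\|U_\theta-\theta\|\le\varepsilon$, and $U_\theta$ lies in all the chosen brackets.

The set $\mathscr U$ of these functions is finite. It has an envelope of norm at most $C$, and its bracketing entropy at width $u\le 1$ is at most $C\max(u,\varepsilon)^{-1/m}$. Let $J(q)=0$ if $q^{1/2}\in\operatorname{conv}\mathscr U$, and $J(q)=\infty$ otherwise.

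Let $\theta=p^{1/2}$, let $P$ and $P_n$ be the true and empirical laws, and put $\Lambda(\eta)=2P_n\log(\eta/\theta)-\|\eta\|^2+1$. Since $\log x\le x-1$,

$$\Lambda(\eta)\le2(P_n-P)(\eta/\theta)-\|\eta-\theta\|^2.$$

Since $\log x\ge x-1-(x-1)^2/2$ for $x\ge1$, we have $\mathrm E\Lambda(U_\theta)\ge-2\varepsilon^2$. Now $\Lambda(\hat q^{1/2})\ge\Lambda(U_\theta)$, and a linear function on $\operatorname{conv}\mathscr U$ is maximized on $\mathscr U$. Hence

$$\mathrm Eh^2(\hat q,p)\le2\varepsilon^2+2\,\mathrm E\max_{U\in\mathscr U}(P_n-P)(U/\theta).$$

For a class with envelope $F$, the bracketing maximal inequality ([11]; [17], Theorem 2.14.2) states that

$$\mathrm E\sup_f|(P_n-P)f|\le Cn^{-1/2}\int_0^{\|F\|_{L_2(P)}}\big(1+\log N_{[\,]}(u)\big)^{1/2}du,$$

where $N_{[\,]}$ counts brackets in $L_2(P)$. The map $\eta\mapsto\eta/\theta$ is a contraction from $L_2(\mu)$ to $L_2(P)$. The expected maximum is therefore at most $Cn^{-1/2}\varepsilon^{1-1/(2m)}=C\varepsilon^2$. ∎

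We turn to penalties convex in the density.

ASSUMPTION 2.2. $\mu$ is a probability measure, $\mathscr P$ is convex, and $B^{-1}\le p\le B$ for all $p\in\mathscr P$.

THEOREM 2.2. *Under Assumption* 2.2, *for each $n$ there is a $1$-convex penalty, finite only on a polytope contained in $\mathscr P$, such that for all $p\in\mathscr P$ and $t>0$*

$$\mathrm E_p\,h^2(\hat q,p)\le C\mathcal R_n,\qquad \mathrm P_p\big(h^2(\hat q,p)>C(\mathcal R_n+t/n)\big)\le e^{-t}.$$

*The constant $C$ depends only on $B$.*

The proof needs two lemmas. We use the entropy inequality

$$Q\psi\le\mathrm{KL}(Q,P)+\log Pe^{\psi}.\tag{2.1}$$

Applied to small multiples of a bounded $\psi$, it gives, for every $\eta>0$,

$$|Q\psi-P\psi|\le\eta P\psi^2+C\,\mathrm{KL}(Q,P),\tag{2.2}$$

where $C$ depends only on $\eta$ and the bound on $|\psi|$.

The first lemma replaces the likelihood process by a linear process that does not depend on $p$. Its proof follows the coordinatewise method of Marton [9]. Let $P_0$ be the law of $\omega_1=(\epsilon_1,U_1)$, where $\epsilon_1$ is a fair sign and $U_1\sim\mu$ is independent of it. Put $A=24B^2$.

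LEMMA 2.1. *Let $K_0$ be a polytope of densities with values in $[B^{-1},B]$, let $W\in K_0$, and let $P$ have density at most $B$. Put $f_q=q-W$ and $g_q=\log(q/W)-P\log(q/W)$. For every $\kappa>0$, every continuous $b$ on $K_0$, and all laws $Q$ of $(Y_i)_{i\le n}$ and $Q'$ of $(\omega_i)_{i\le n}$,*

$$\begin{aligned}&\mathrm E_Q\sup_{q\in K_0}\Big[b(q)+\sum_ig_q(Y_i)-\kappa n\|f_q\|^2\Big]\\&\qquad\le\mathrm E_{Q'}\sup_{q\in K_0}\Big[b(q)+A\sum_i\epsilon_if_q(U_i)\Big]+C\,\mathrm{KL}(Q,P^n)+C\,\mathrm{KL}(Q',P_0^n),\end{aligned}$$

*where $C=C(B,\kappa)$.*

Proof. First let $n=1$. Put $d(q)=b(q)-\kappa\|f_q\|^2$. Adding a constant to $b$, assume $\max d=d(q_0)=0$. Define

$$\Delta(y)=\sup_q\big[d(q)+2B|q-q_0|(y)\big],\qquad\Delta'(\epsilon,y)=\sup_q\big[d(q)+A\epsilon(q-q_0)(y)\big].$$

Both functions are non-negative and bounded in terms of $B$. Since $d\le0$, we have $\Delta'(1,y)+\Delta'(-1,y)\ge(A/2B)\Delta(y)$. Thus $P_0\Delta'\ge(A/4B^2)P\Delta=6P\Delta$.

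The logarithm is $B$-Lipschitz on $[B^{-1},B]$, so the left supremum is at most $g_{q_0}(Y_1)+\frac12\Delta(Y_1)+\frac12P\Delta$. By (2.2), its expectation is at most

$$\tfrac\kappa4\|f_{q_0}\|^2+\tfrac32P\Delta+C\,\mathrm{KL}(Q,P).$$

For the right supremum, average the lower bounds obtained from $q=q_0$ and from $b\ge d$. This gives $A\epsilon_1f_{q_0}(U_1)+\frac\kappa2\|f_{q_0}\|^2+\frac12\Delta'(\omega_1)$. By (2.2), its expectation is at least

$$\tfrac\kappa4\|f_{q_0}\|^2+\tfrac14P_0\Delta'-C\,\mathrm{KL}(Q',P_0).$$

This proves the case $n=1$.

In general take $(Y_i)\sim Q$ and $(\omega_i)\sim Q'$ independent. For $i=n,\dots,1$, condition on $Y_1,\dots,Y_{i-1},\omega_{i+1},\dots,\omega_n$. Replace the $i$th summand by the case $n=1$, absorbing the other summands in $b$. The conditional divergences add up by the chain rule. ∎

The second lemma is where convexity enters. Let $F$ be a finite subset of a Euclidean space with norm $|\cdot|$, let $K=\operatorname{conv}F$, and let $\xi$ be standard Gaussian. Let $\mathcal R_G$ be the minimax quadratic risk for estimating $v\in K$ from $v+\xi$. For a probability vector $w$ on $F$, and $v\in F$, put

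$$\phi(z)=\log\sum_{v'\in F}w_{v'}e^{\langle z,v'\rangle},\qquad G_v(z)=\mathrm E\,e^{\langle z+\xi,v\rangle-\phi(z+\xi)},$$

$$\pi_v(z)=w_vG_v(z),\qquad\chi_v(z)=\nabla\log G_v(z).$$

The underlying Gibbs coupling is that of entropic optimal transport (see [8]).

LEMMA 2.2. *For all $w$ and $z$ we have $\chi_v(z)\in v-K$ and*

$$\sum_v\pi_v(z)|\chi_v(z)|^2\le26\,\mathcal R_G.$$

Proof. Tilt the law of $\xi$ by $e^{\langle z+\xi,v\rangle-\phi(z+\xi)}$, and write $\tilde{\mathrm E}$ for the resulting expectation. Differentiation and Gaussian integration by parts give

$$\chi_v(z)=v-\tilde{\mathrm E}\,\nabla\phi(z+\xi)=\tilde{\mathrm E}\,\xi.\tag{2.3}$$

Since $\nabla\phi\in K$, the first assertion follows.

Given $\xi$, let $V=v$ with probability $w_ve^{\langle z+\xi,v\rangle-\phi(z+\xi)}$. Then $V$ has law $\pi(z)$, the vector $\chi=\chi_V(z)$ equals $\mathrm E[\xi\mid V]$, and $V'=V-\chi\in K$. Take a random $S\in K$ and standard Gaussians $\xi_1,\xi_2$, independent of each other and of $(\xi,V)$. Observe $X=(X_1,X_2)$, where

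$$X_1=(S+V)/\sqrt2+\xi_1,\qquad X_2=(S+V')/\sqrt2+\xi_2.$$

Each of $(S+V)/2$ and $(S+V')/2$ lies in $K$ and can be estimated from $X$ with risk at most $\mathcal R_G$. Their difference is $\chi/2$, so

$$\mathrm E|\chi-\mathrm E[\chi\mid X]|^2\le16\,\mathcal R_G.\tag{2.4}$$

Next we bound the mutual information $I(V;X)$. The rotated observations $X_\pm=(X_1\pm X_2)/\sqrt2$ are conditionally independent given $V$. The signal in $X_-$ is $\chi/2$, so $I(V;X_-)\le\mathrm E|\chi|^2/8$.

Let $\mathcal C(t)$ be the supremum of $I(S;tS+\xi_1)$ over the laws of $S$ on $K$. The signal in $X_+$ is $S+(V+V')/2\in2K$. Hence

$$I(V;X_+)=I(S,V;X_+)-I(S;X_+\mid V)\le\mathcal C(2)-I(S;S+\xi_1).$$

By [6], the derivative of $I(S;\sqrt s\,S+\xi_1)$ in $s$ is half the Bayes quadratic risk for $S$. That risk is at most $\mathcal R_G$ when $s\ge1$, so $\mathcal C(2)-\mathcal C(1)\le\frac32\mathcal R_G$. For any $\eta>0$ we can therefore choose $S$ with

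$$I(V;X)\le\tfrac18\mathrm E|\chi|^2+\tfrac32\mathcal R_G+\eta.$$

Finally, $\mathrm E[\chi\mid X]=\mathrm E[\xi\mid X]$. Inequality (2.1) for linear functions gives $\mathrm E|\mathrm E[\xi\mid X]|^2\le2I(\xi;X)\le2I(V;X)$. Adding (2.4) and letting $\eta\to0$, we obtain $\frac34\mathrm E|\chi|^2\le19\,\mathcal R_G$. ∎

Proof of Theorem 2.2. Constants depend only on $B$. Use the norm $|f|=n^{1/2}\|f\|$ and put $k=n\mathcal R_n$. On $\mathscr P$,

$$|p-q|^2/(4B)\le nh^2(p,q)\le n\,\mathrm{KL}(p,q)\le B|p-q|^2.\tag{2.5}$$

The two-point lower bound along a segment of $\mathscr P$ gives $k\ge c\min(1,\operatorname{diam}^2\mathscr P)$. If $\operatorname{diam}\mathscr P\le1$, a penalty finite at a single density suffices. We may thus assume $k\ge c$.

*Step 1: a net.* Let $r^2=C_1k$, with $C_1$ large. A nearly minimax estimate identifies a member of an $r$-separated subset of $\mathscr P$ with error probability at most $1/2$. By Fano's inequality and (2.5), such a subset has at most $e^{Ck}$ points if its diameter is at most $8r$. Contracting towards one point, the same bound holds for $sr$-separated subsets of diameter at most $8sr$, for every $s\ge1$.

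By induction, a maximal $r$-separated set $F\subset\mathscr P$ has at most $e^{Ckj}$ points in any ball of radius $2^jr$, $j\ge1$. In particular $F$ is finite. We work in its linear span, with $K=\operatorname{conv}F\subset\mathscr P$.

Estimate $v\in K$ by the point of $F$ nearest to $v+\xi$. A point at distance at least $2^jr$ from $v$ beats a fixed point within distance $r$ with probability at most $\exp(-c4^jr^2)$. Consequently

$$\mathcal R_G\le4r^2+\sum_{j\ge1}4^{j+1}r^2\min\big(1,e^{Ck(j+1)-c4^jr^2}\big)\le Ck.\tag{2.6}$$

*Step 2: a family of penalties.* After removal of a null set, evaluation at $y$ is a linear functional $\langle\delta_y,\cdot\rangle$ on the span of $F$. Let $\omega\sim P_0^n$ be independent of $\xi$, and put

$$\zeta=A\sum_i\epsilon_i\delta_{U_i},\qquad Z=\zeta+\xi.$$

For a probability vector $w$, let $J$ be the convex conjugate of $\phi$. It is finite exactly on the polytope $K_0=\operatorname{conv}\{v:w_v>0\}$, and it is continuous there. We set $J=\infty$ off the span of $F$.

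For $v\in F$, let $\mathrm E_v$ denote expectation after the law of $(\omega,\xi)$ is tilted by $e^{\langle Z,v\rangle-\phi(Z)}$. Let $Q_v$ be the resulting law of $\omega$. Define

$$W_v=\mathrm E_v\nabla\phi(Z)\in K_0,\qquad\Gamma_v=J(W_v)+\mathrm E_v\big[\phi(Z)-\langle Z,W_v\rangle\big]\ge0,$$

$$T_v=\mathrm E_v|\chi_v(\zeta)|^2+\mathrm{KL}(Q_v,P_0^n)+\Gamma_v.$$

By (2.3),

$$\mathrm E_v[\xi\mid\omega]=\chi_v(\zeta),\qquad v-W_v=\mathrm E_v\,\chi_v(\zeta).\tag{2.7}$$

Given $(\omega,\xi)$, let $V=v$ with probability $w_ve^{\langle Z,v\rangle-\phi(Z)}$. For $w_v>0$, the expectation $\mathrm E_v$ is then conditional on $V=v$. We claim that

$$\mathrm E\,T_V\le Ck\quad\text{for every }w.\tag{2.8}$$

For the first term of $T_V$, apply Lemma 2.2 conditionally on $\omega$, and use (2.6).

The second term has mean $I(V;\omega)$. Write $\omega_{-i}$ for $\omega$ without its $i$th coordinate, and $\zeta_{-i}$ for $\zeta$ without its $i$th summand. The $\omega_i$ are independent, so

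$$I(V;\omega)\le\sum_iI(V;\omega_i\mid\omega_{-i})\le\sum_i\mathrm E\,\mathrm{KL}\big(\pi(\zeta),\pi(\zeta_{-i})\big).\tag{2.9}$$

Fix $z,y$ and let $\ell_v(s)=\log\pi_v(z+s\delta_y)$ for $w_v>0$. This function is concave, because convolution preserves log-concavity [13]. Also $|\ell_v'|\le B$, because $\chi_v\in v-K$. The Fisher information

$$\mathcal I(s)=\sum_ve^{\ell_v}(\ell_v')^2=-\sum_ve^{\ell_v}\ell_v''$$

therefore satisfies

$$|\mathcal I'|=\Big|\sum_ve^{\ell_v}\big((\ell_v')^3+2\ell_v'\ell_v''\big)\Big|\le3B\,\mathcal I.$$

This is an averaged form of the self-concordance used in [1].

For $s_1=\pm A$, the function $s\mapsto\sum_ve^{\ell_v(s_1)}(\ell_v(s_1)-\ell_v(s))$ vanishes at $s_1$ together with its derivative. Between $0$ and $s_1$ its second derivative is at most $e^{AB}\mathcal I(s)\le e^{4AB}\mathcal I(0)$. Hence

$$\mathrm{KL}\big(\pi(z\pm A\delta_y),\pi(z)\big)\le C\sum_v\pi_v(z)\langle\delta_y,\chi_v(z)\rangle^2.$$

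By Lemma 2.2 and (2.6), the $\mu$-integral of the right side is at most $Ck/n$. Thus (2.9) is at most $Ck$.

For the third term, Jensen's inequality gives $J(W_v)\le\mathrm E_vJ(\nabla\phi(Z))$. Moreover $J(\nabla\phi(Z))+\phi(Z)=\langle Z,\nabla\phi(Z)\rangle$ and $\nabla\phi(Z)=\mathrm E[V\mid\omega,\xi]$. With (2.7) this gives

$$\mathrm E\Gamma_V\le\mathrm E\langle Z,V-W_V\rangle=\mathrm E|V-W_V|^2+\mathrm E\langle\zeta,V-W_V\rangle.$$

The function $v-W_v$ is bounded by $B$, so (2.1) yields

$$\mathrm E_v\langle\zeta,v-W_v\rangle\le\mathrm{KL}(Q_v,P_0^n)+C|v-W_v|^2.$$

The bounds on the first two terms, together with (2.7), now prove (2.8).

*Step 3: the choice of $w$.* Each $T_v$ is lower semicontinuous in $w$ on the closed simplex. Indeed, $J(W_v)$ is a supremum of continuous functions of $w$, and the remaining terms are continuous by dominated convergence. By (2.8), every $w$ belongs to the closed set $\{T_v\le Ck\}$ for some $v$ with $w_v>0$.

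The Knaster–Kuratowski–Mazurkiewicz lemma [7] says that closed sets with this property have a common point. Fix such a $w$ and its penalty $J$. Then $T_v\le Ck$ for every $v\in F$.

*Step 4: the exponential inequality.* Given $p\in\mathscr P$, choose $v\in F$ within distance $r$, and put $W=W_v$. By (2.7), $|p-W|^2\le Ck$. Let $\kappa=1/(32B)$ and $\chi=\chi_v(\zeta)$.

We have $J(q)\ge\langle\zeta+\chi,q\rangle-\phi(\zeta+\chi)$, and $\phi(\zeta+\chi)\le\mathrm E_v[\phi(Z)\mid\omega]$ by (2.7). Since also $-\langle\chi,q-W\rangle-\kappa|q-W|^2\le|\chi|^2/(4\kappa)$,

$$\mathrm E_v\sup_{q\in K_0}\big[\langle\zeta,q-W\rangle-J(q)+J(W)-\kappa|q-W|^2\big]\le\Gamma_v+\frac{\mathrm E_v|\chi|^2}{4\kappa}\le Ck.$$

Define

$$S=\sup_{q\in K_0}\Big[\sum_ig_q(Y_i)-J(q)+J(W)-2\kappa|q-W|^2\Big].$$

Lemma 2.1 with $Q'=Q_v$ gives $\mathrm E_QS\le Ck+C\,\mathrm{KL}(Q,P^n)$ for every $Q$. Taking $Q=P^n(\,\cdot\mid S>x)$, we get $P^n(S>C(k+t))\le e^{-t}$.

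Finally, $\tilde L_n(\hat q)\ge\tilde L_n(W)$ implies

$$n\,\mathrm{KL}(p,\hat q)\le n\,\mathrm{KL}(p,W)+S+2\kappa|\hat q-W|^2.$$

By (2.5) and the choice of $\kappa$, it follows that $|\hat q-p|^2\le8BS+Ck$. This proves the tail bound. The bound in expectation follows because $k\ge c$. ∎

**3. Example: a model on which every $a$-convex penalty fails.** At a point with expected count $\theta$, the derivative of the criterion with respect to $q^a$ fluctuates in proportion to $\theta^{1/2-a}$. Unless $a=1/2$, a change in the height of the density can therefore make a cell much noisier. In the model below, a convex penalty that suppresses the noise in such cells must also suppress a real signal when they return to their ordinary height.

THEOREM 3.1. *Let $0<m<1/2$, $0<a\le1$, $a\ne1/2$, and put $\bar a=\max(a,1/2)$. There exist $\gamma>0$ and an $\bar a$-convex set $\mathscr Q$ of non-negative functions on a countable set, with counting measure, with the following properties. The set $\mathscr Q$ has a summable envelope and satisfies Assumption* 2.1. *If $\mathscr P$ is the set of densities in $\mathscr Q$, then for all large $n$ and every $a$-convex penalty*

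$$\sup_{p\in\mathscr P}\mathrm E_p\,h^2(\hat q,p)\ge\tfrac12\,n^{\gamma-2m/(2m+1)}.$$

The estimate need not belong to $\mathscr Q$. For $a=1$, the model $\mathscr P$ is convex in the ordinary sense.

Convexity of the penalty is used only through the following form of cyclic monotonicity. Take three samples of size $n$, indexed by $j$ modulo $3$. Let $N_j(x)$ be their counts. Suppose that (1.1) has maximizers $\hat q_j$ with finite values, and put $\nu_j=n\hat q_j$. Define

$$\psi_j=N_j\big((\nu_{j+1}/\nu_j)^a-1\big)+\nu_j-\nu_j^{1-a}\nu_{j+1}^a,\qquad\psi=\psi_0+\psi_1+\psi_2.$$

A product with a zero count is zero, and $0^0=1$. Where $\nu_j>0$, we have $\psi_j=(N_j-\nu_j)((\nu_{j+1}/\nu_j)^a-1)$.

LEMMA 3.1. *If $J$ is $a$-convex, then $\sum_x\psi(x)\le0$. Moreover, with $N_*=\min_jN_j$, at every point*

$$\psi\ge\sum_j(N_j-N_*)\big((\nu_{j+1}/\nu_j)^a-1\big)\ge-\sum_j(N_j-N_*).\tag{3.1}$$

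Proof. Compare $\hat q_j$ with $((1-t)\hat q_j^a+t\hat q_{j+1}^a)^{1/a}$ in the $j$th criterion, divide by $t$, and let $t\downarrow0$. Convexity of $J$ and dominated convergence give

$$a^{-1}\sum_x\psi_j(x)\le J(\hat q_{j+1})-J(\hat q_j).$$

Summing over $j$ proves the first assertion.

Young's inequality gives $\sum_j(\nu_j-\nu_j^{1-a}\nu_{j+1}^a)\ge0$. If $N_*>0$, all $\nu_j$ are positive, and $\sum_j(\nu_{j+1}/\nu_j)^a\ge3$ by the arithmetic–geometric mean inequality. These two facts imply (3.1). ∎

Proof of Theorem 3.1. Constants depend only on $a$ and $m$.

*Step 1: the model.* The sample space consists of a point $o$ and one finite block for each large integer $l$. Put $\alpha=1/(2m)-1>0$ and $n_l=2^l$. The parameters of block $l$ are

$$k=n_l^{1/(2m+1)},\quad R=n_l^\gamma,\quad D=R^{3+\alpha},\quad M=\lceil R^{2+8/\alpha}\rceil,\quad\kappa=RMD,$$

$$L=\kappa^{2/|2a-1|},\quad T=\lceil L^{20}\rceil,\quad b=\lceil R^2k/(MD^2)\rceil,\quad\delta=DL^{-1/2},\quad G=\kappa bD.$$

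Let $L_0=1$ if $a>1/2$ and $L_0=L^2$ if $a<1/2$. Since $L$ is comparable to a fixed power of $R$, we can choose $\gamma>0$ so that, for large $l$,

$$L^{30(2+\alpha)}\le\min(k,n_l/k).\tag{3.2}$$

Then

$$L\ge\kappa^2,\quad(L_0/L)^{1/2-a}=\kappa,\quad G/R=MbD^2\asymp R^2k,\quad L^6\le b\le k,\quad\delta\le1/R.\tag{3.3}$$

The block has $T$ groups, each group has $M$ cells, and each cell has $b$ pairs of points. Write its points as $(t,i,r,\pm)$. Let $\mathscr Q_l$ consist of the functions

$$q(t,i,r,\pm)=\frac L{n_l}(\beta_{ti}\pm\delta e_{tir})^{1/\bar a},\qquad\beta_{ti}=1-s_{ti}+s_{ti}(L_0/L)^{\bar a},$$

where

$$s_{ti}\ge0,\qquad|e_{tir}|\le w_t,\qquad w_t+\sum_is_{ti}\le1,\qquad\sum_tw_t\le1.$$

This set is $\bar a$-convex. Its members are bounded by $CL^2/n_l$, so by (3.2) its envelope has mass at most $C/L$. Start the blocks at an index so large that these masses sum to at most $1/2$. Let $\mathscr Q$ be the product of the sets $\mathscr Q_l$ and $\{0\le q(o)\le1\}$.

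*Step 2: the entropy.* Fix $l$ and put $v=n_lu^2$. For given $(s,w)$, the values of $(n_lq)^{1/2}$ on cell $(t,i)$ lie in an interval of length at most $CDw_t\beta_{ti}^{1/(2\bar a)-1}$, because $\beta_{ti}\ge w_t$.

If $s_{ti}\le1/2$, this length is at most $CDw_t$. Each group has at most one other cell, which we call exceptional. There the length is at most $CD\min(w_t^{1/2},\kappa w_t)$. For $a<1/2$ this is immediate, and for $a>1/2$ it follows from $\beta_{ti}\ge\max(w_t,L^{-a})$.

We bracket $(n_lq)^{1/2}$ using a grid of mesh $u$. On a *resolved* cell we round each of the $2b$ values up and down. On any other cell we round only the two ends of the interval above. Each rounded number contributes at most $C\log(n_l/u)$ to the entropy. Rounding adds $O(TMbu^2)=o(v)$ to the squared width.

Let $C_0$ be large, and resolve cells as follows.

- If $v<C_0MbD^2$, resolve the non-exceptional cells with $w_t>v/(C_0MbD^2)$.
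- If $v<C_0bD^2$, resolve the exceptional cells with $w_t>v/(C_0bD^2\kappa^2)$.

Since $\sum_tw_t\le1$, the unresolved cells contribute at most $(C/C_0)v$ to the squared width. The same inequality bounds the number of resolved cells. For $v\ge CTMbL^2$ a single bracket suffices. Hence

$$H(u,\mathscr Q_l)\le C\log\frac{n_l}u\Big[TM\,\mathbf 1_{v<CTMbL^2}+\frac{(MbD)^2}v\mathbf 1_{v<C_0MbD^2}+\frac{G^2}v\mathbf 1_{v<C_0bD^2}\Big].$$

Now $u^{-1/m}=(k^2/v)(k/v)^\alpha$, and each term in square brackets is at most $CR^{-2}u^{-1/m}$:

- For the first term this follows from (3.2).
- For the second, $(MbD)^2\asymp k^2R^{-2-2\alpha}$ and $k/v\ge cR^{-2}$.
- For the third, $G^2\asymp R^6k^2$ and $k/v\ge cR^{8/\alpha}$.

On its range, the ratio of each term to $u^{-1/m}$ is a multiple of a positive power of $u$. So, for large $l$, the logarithm need only be evaluated at the right end of that range, where it is $O(\log n_l)$. We obtain

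$$H(u,\mathscr Q_l)\le n_l^{-\gamma}u^{-1/m}.$$

Use width $u/(2l)$ on block $l$ and $u/2$ at $o$. Since $\sum_ln_l^{-\gamma}l^{1/m}<\infty$, the set $\mathscr Q$ satisfies Assumption 2.1.

*Step 3: three coupled samples.* Let $n_l\le n<2n_l$. It suffices to derive a contradiction, for large $l$, from

$$\sup_{p\in\mathscr P}\mathrm E_p\,nh^2(\hat q,p)\le Rk.\tag{3.4}$$

Fix the density on all other blocks, and let the mass at $o$ normalize it. For $\iota\in\{0,\dots,M\}^T$, let $p[\iota]$ be the density with $s_{ti}=\mathbf 1\{\iota_t=i\}$ and $w=0$.

Choose $\iota$, a group $\tau$ and a cell index $I\in\{1,\dots,M\}$ independently and uniformly. Let $p_0$ and $p_2$ be $p[\iota]$ with $\iota_\tau$ replaced by $I$ and by $0$, respectively. Write $\mathcal G$ for group $\tau$ and $\mathcal C$ for its cell $I$.

Draw sample $0$ from $p_0$. Let $\sigma_{Ir}$ be the sign of

$$Z_r=N_0(\tau,I,r,+)-N_0(\tau,I,r,-),$$

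with ties broken by fair coins. For $i\ne I$, let the $\sigma_{ir}$ be independent fair signs. Obtain $p_1$ from $p_2$ by setting $w_\tau=1$ and $e_{\tau ir}=\sigma_{ir}$.

The three densities agree outside $\mathcal G\cup\{o\}$. To form samples $1$ and $2$, keep the observations of sample $0$ outside this set. Redraw the others independently from $p_1$ and $p_2$, respectively, conditioned on the set.

By symmetry within pairs, $\sigma$ is uniform and independent of $(\iota,\tau,I)$ and of the kept observations with their positions. Thus sample $j$ is an i.i.d. sample from $p_j$, given $(\iota,\tau,I)$ for $j=0,2$ and given $(\iota,\tau,I,\sigma)$ for $j=1$. Also, $I$ is independent of the triple formed by $\tau$, $p_1$ and sample $1$.

Put $\theta_j=np_j$ and $\Delta_j=|\nu_j^{1/2}-\theta_j^{1/2}|$. By (3.3), (3.4) and this independence,

$$\mathrm E\sum_{\mathcal C}\Delta_1^2\le Rk/M\le bD^2/R.$$

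For $j=0,2$, the joint law of $\tau$ and the modified vector $\iota$ has density at most $M+1$ with respect to the uniform law. Under the uniform law the two are independent. Therefore

$$\mathrm E\sum_{\mathcal G}\Delta_j^2\le(M+1)Rk/T\le2bL/(R^3T),\qquad j=0,2.$$

On $\mathcal G$ we have $1\le\theta_j\le2L^2$, and the ratios $\theta_j/\theta_{j'}$ are at most $CL$. By the inequalities of Markov, Bernstein and Chebyshev, the following hold with probability tending to one, uniformly in $J$:

1. $\sum_x\Delta_j^2\le R^2k$ for every $j$. In particular $\hat q_j\ne0$, so all three maximizers exist.
2. $\sum_{\mathcal G}\Delta_j^2\le bL/T$ for $j=0,2$, and $\sum_{\mathcal C}\Delta_1^2\le bD^2R^{-1/2}$.
3. $|N_j-\theta_j|\le\theta_j^{1/2}\log^2n$ on $\mathcal G$, for every $j$.
4. $|\sum_{\mathcal C}(N_j-\theta_j)|\le b^{1/2}L^2$ for $j=0,2$.

Furthermore $\mathrm EZ_r^2\asymp L_0$ and $\mathrm EZ_r^4\le CL_0^2$, so $\mathrm E|Z_r|\ge cL_0^{1/2}$. The Paley–Zygmund inequality shows that, with probability at least $c$,

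$$\sum_r|Z_r|\ge cbL_0^{1/2}.\tag{3.5}$$

Fix an outcome satisfying properties 1–4 and (3.5). We show that it violates Lemma 3.1.

*Step 4: the main term.* On $\mathcal G$ put

$$\Phi=(N_0-\theta_0)\big((\theta_1/\theta_0)^a-1\big)+(N_2-\theta_2)\big((\theta_0/\theta_2)^a-1\big).$$

Then $|\Phi|\le CL^3$. Summing over the pairs of $\mathcal C$, and using property 4, (3.5) and (3.3), we find

$$\sum_{\mathcal C}\Phi=\Big(\frac L{L_0}\Big)^a\frac{(1+\delta)^{a/\bar a}-(1-\delta)^{a/\bar a}}2\sum_r|Z_r|+O(b^{1/2}L^3)\ge cG.$$

On $\mathcal G\setminus\mathcal C$ we have $\theta_0=\theta_2\asymp L$, so $|\Phi|\le CD\log^2n$ by property 3. As $MbD\log^2n=o(G)$,

$$\sum_{\mathcal G}\Phi\ge cG-o(G).\tag{3.6}$$

*Step 5: the error terms.* Call a point of $\mathcal G$ good if $\Delta_0,\Delta_2\le L^{-6}$. By property 2, at most $2bL^{-7}$ points of $\mathcal G$ are not good. At each of them (3.1) gives $\psi-\Phi\ge-CL^3$. Their total contribution to $\sum(\psi-\Phi)$ is at least $-o(G)$.

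At a good point, $\nu_j/\theta_j=1+O(L^{-6})$ for $j=0,2$. Also $N_1>0$ by property 3, so $\nu_1>0$. Use $x^a-1\ge a\log x$ and Young's inequality, and then minimize over $\nu_1$. This gives

$$\psi_1\ge a\big(N_1\log(\nu_2/\nu_1)+\nu_1-\nu_2\big)\ge-a\frac{(N_1-\nu_2)^2}{\nu_2}\ge-CD^2.$$

The sum of these lower bounds is $-O(MbD^2)=-o(G)$.

For the other two terms, at a good point,

$$\psi_0+\psi_2=\Phi+O(L^{-3})+(N_0-\nu_0)(\theta_1/\nu_0)^a\big((\nu_1/\theta_1)^a-1\big).$$

The terms $O(L^{-3})$ sum to $o(G)$. Since $|x^a-1|\le|x-1|$, property 3 and (3.3) bound the last term in absolute value by

$$C\kappa_x\big(\Delta_1+L^{-1/2}\Delta_1^2\big)\log^2n,$$

where $\kappa_x=\kappa$ on $\mathcal C$ and $\kappa_x=1$ elsewhere. By property 2 and the Cauchy–Schwarz inequality, the sum over $\mathcal C$ is at most $CGR^{-1/4}\log^2n$. By property 1, the sum over the rest of $\mathcal G$ is at most $C(Mb+R^2k)\log^2n$. Both are $o(G)$.

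At $o$, each $\theta_j$ is at least $n/2$, and the three values differ by $O(MbL^2)$. Property 1 and (3.2) give $\nu_{j+1}(o)/\nu_j(o)=1+O(L^{-3})$. The samples have the same total count on $\mathcal G\cup\{o\}$, so $N_j(o)-N_*(o)\le CMbL^2$. By (3.1), $\psi(o)\ge-CMb/L=-o(G)$.

At every remaining point the three counts coincide, and (3.1) gives $\psi\ge0$. Together with (3.6),

$$\sum_x\psi(x)\ge cG-o(G)>0.$$

This contradicts Lemma 3.1. Hence (3.4) fails, which proves the theorem. ∎

COROLLARY 3.1. *Let $0<m<1/2$ and $0<a\le1$. Every model satisfying Assumption* 2.1 *admits $a$-convex penalties with maximal squared Hellinger risk $O(n^{-2m/(2m+1)})$ if and only if $a=1/2$. Moreover, the best constant in the risk bound of Theorem* 2.2 *grows at least as a positive power of $B$.*

Proof. The first assertion combines Theorems 2.1 and 3.1.

For the second, take $a=1$, $m=1/4$ and $n=n_l$. The proof of Theorem 3.1 uses only the convex submodel in which all blocks other than $l$ are fixed. With one of its members as $\mu$, this submodel satisfies Assumption 2.2 with $B=CL$. Its minimax risk is at most $Ck/n$ by Theorem 2.1, while every $1$-convex penalty has maximal risk above $Rk/n$. Since $L$ is comparable to a fixed power of $R=2^{\gamma l}$, the assertion follows. ∎

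Remark. For $m>1/2$, maximum likelihood over the model already attains $n^{-m/(2m+1)}$ [18]. Thus, for convex models and $a=1$, the failure in Theorem 3.1 begins at the threshold $m=1/2$ that appears in [14]. Our exponent $\gamma$ is small, and its largest possible value remains open.
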